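# Bounding the radius of highly robust weak efficiency: a direct proof by support functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multi-objective programs in $\mathbb{R}^n$ whose objectives undergo independent linear perturbations, each ranging over a multiple of a compact neighbourhood of the origin. For convex programs having a weakly efficient solution, Goberna, Jeyakumar, Li and Vicente-Pérez bounded the set of highly robust weakly efficient solutions, and the associated radius, in terms of the sharpness modulus. We give a short proof of their full theorem. Once the perturbations are eliminated, failure of robustness and failure of sharpness are described by the same system of inequalities, with support functions in one case and the norm in the other. Both bounds follow by comparing the right-hand sides. No scalarization, separation theorem or convexity is used. In the same setting, the argument also gives an exact formula for the radius.

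**Keywords.** Multi-objective optimization. Robust optimization. Highly robust solutions. Sharp efficiency. Support functions.

## 1 Introduction

When the objectives of a decision problem are known only approximately, it is natural to look for a decision that remains weakly efficient in every scenario. Such decisions are called *highly robust weakly efficient solutions*. Efficiency in every scenario was studied for linear programs with interval coefficients by Bitran [3] and Hladík [8], among others, and for general uncertain programs by Ide and Schöbel [9].

These solutions may disappear as the uncertainty grows, so one would like to know how much uncertainty a problem tolerates. Radii attached to a fixed efficient solution were examined by Georgiev, Luc and Pardalos [5] and by Zamani, Soleimani-damaneh and Kabgani [13]. Goberna, Jeyakumar, Li and Vicente-Pérez [7] studied a radius attached to the whole problem. Their main result [7, Theorem 3] bounds this radius from both sides, for convex programs, by the moduli of the sharp efficient solutions. Its proof uses a perturbation estimate in one direction and weighted-sum scalarization in the other.

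The stability of sharp minima under perturbation goes back to Polyak [10]. The later work closest to ours is that of Rahimi and Soleimani-damaneh [11, Theorems 7 and 8]. In a nonconvex Banach space framework, they give conditions under which sharp efficiency implies high robustness, and conditions for the converse. For a single objective on a normed space, Domínguez Corella [4, Theorem 2.2] characterizes sharp minimizers, with their modulus, by invariance under linear perturbations. Thus neither the link between the two notions nor its validity beyond convex problems is new here.

All three of [4, 7, 11] treat the two directions by separate arguments. We replace these with one equivalence, obtained by maximizing over each uncertain vector. This is the standard device for uncertain linear constraints (Soyster [12]; see also [1]), and worst-case choices of coefficients are also familiar for interval objectives [3, 8]. Our contributions are as follows.

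- In Section 3, we prove [7, Theorem 3] directly from the definitions. The proof covers any nonempty feasible set, real-valued objectives, and compact uncertainty sets lying between two balls centred at the origin. It also includes a boundary case left out in [7].
- In Section 4, under the same assumptions, we read off the exact set of highly robust weakly efficient solutions. We also obtain the exact radius whenever the unperturbed problem has a weakly efficient solution. In [7], the radius formula is exact for ball uncertainty only.

## 2 Preliminaries: robust and sharp solutions

This section contains only notation and definitions. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb{B}_n$ for the closed unit ball of $\mathbb{R}^n$. We set $\inf\emptyset=+\infty$, $\sup\emptyset=-\infty$ and $I:=\{1,\dots,m\}$.

Let $X\subseteq\mathbb{R}^n$ be nonempty, let $f_i:\mathbb{R}^n\to\mathbb{R}$ for $i\in I$, and consider

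$$
(\widetilde P)\qquad \operatorname*{V-min}_{x\in X}\ \big(f_1(x),\dots,f_m(x)\big).
$$

A point $\overline x\in X$ is *weakly efficient* if no $x\in X$ satisfies $f_i(x)<f_i(\overline x)$ for all $i\in I$.

Throughout, $\mathcal W_i\subseteq\mathbb{R}^n$, $i\in I$, are compact sets such that, for some $0<\varepsilon\le\rho$,

$$
\varepsilon\mathbb{B}_n\subseteq\mathcal W_i\subseteq\rho\mathbb{B}_n,\qquad i\in I. \tag{1}
$$

The *support function* of $\mathcal W_i$ is $\sigma_i(d):=\max\{\langle w,d\rangle: w\in\mathcal W_i\}$. For $\beta\ge0$ and $w=(w_1,\dots,w_m)\in\prod_{i\in I}\mathcal W_i$, the perturbed problem is

$$
(P^\beta_w)\qquad \operatorname*{V-min}_{x\in X}\ \big(f_1(x)+\beta\langle w_1,x\rangle,\dots,f_m(x)+\beta\langle w_m,x\rangle\big).
$$

The model of [7] is the special case in which the $f_i$ and $\mathcal W_i$ are convex and $X$ is the robust feasible set of a system of uncertain convex constraints.

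**Definition 1 (Highly robust solutions and their radius)** The set $X_h^\beta$ of *highly robust weakly efficient solutions* consists of the points of $X$ that are weakly efficient for $(P^\beta_w)$ for every $w\in\prod_{i\in I}\mathcal W_i$. The *radius of highly robust weak efficiency* is

$$
\delta(\widetilde P):=\sup\{\beta\ge0: X_h^\beta\ne\emptyset\}.
$$

In particular, $X_h^0$ is the set of weakly efficient solutions of $(\widetilde P)$.

**Definition 2 (Sharp efficient solutions and their modulus)** The *sharpness modulus* of $\overline x\in X$ is

$$
\kappa(\overline x):=\inf_{x\in X\setminus\{\overline x\}}\ \max_{i\in I}\frac{f_i(x)-f_i(\overline x)}{\|\overline x-x\|}, \tag{2}
$$

and $\mathcal S:=\{x\in X:\kappa(x)>0\}$ is the set of *sharp efficient solutions*.

Sharp efficient solutions are called isolated in [6, 11]. In [7, (8)], the modulus is given both by (2) and as the supremum of those $k\ge0$ that bound the maximum in (2) from below. The two expressions agree unless both are negative, so the results below hold with either one.

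## 3 Bounds for the radius: a direct proof

Assertions (4), (i) and (ii) below are the conclusions of [7, Theorem 3], where (4) is stated for $0<\beta<\delta(\widetilde P)$.

**Theorem 3 (Two-sided bounds: compact uncertainty sets)** *Let the sets $\mathcal W_i$ be compact and satisfy (1). Then, for every $\beta\ge0$,*

$$
\{x\in X:\kappa(x)\ge\rho\beta\}\subseteq X_h^\beta\subseteq\{x\in X:\kappa(x)\ge\varepsilon\beta\}. \tag{3}
$$

*In particular, for every $\beta>0$,*

$$
\Big\{x\in\mathcal S:\beta<\frac{\kappa(x)}{\rho}\Big\}\subseteq X_h^\beta\subseteq\Big\{x\in\mathcal S:\beta\le\frac{\kappa(x)}{\varepsilon}\Big\}. \tag{4}
$$

*If, in addition, $(\widetilde P)$ has a weakly efficient solution, then:*

*(i) when $\mathcal S\neq\emptyset$,*

$$
\frac{\sup_{x\in\mathcal S}\kappa(x)}{\rho}\le\delta(\widetilde P)\le\frac{\sup_{x\in\mathcal S}\kappa(x)}{\varepsilon};
$$

*(ii) when $\mathcal S=\emptyset$, $\delta(\widetilde P)=0$.*

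**Proof.** Fix $\overline x\in X$ and $\beta\geq 0$. By Definition 1, $\overline x\notin X_h^\beta$ means that some $x\in X$ and $w_i\in\mathcal W_i$ satisfy $f_i(x)-f_i(\overline x)<\beta\langle w_i,\overline x-x\rangle$ for all $i\in I$. Each $w_i$ occurs in just one inequality, so we may maximize over it:

$$
\overline x\notin X_h^\beta\iff\exists x\in X\ \ \forall i\in I:\quad f_i(x)-f_i(\overline x)<\beta\,\sigma_i(\overline x-x). \tag{5}
$$

By Definition 2, for every real $k$,

$$
\kappa(\overline x)<k\iff\exists x\in X\ \ \forall i\in I:\quad f_i(x)-f_i(\overline x)<k\,\|\overline x-x\|, \tag{6}
$$

since $x=\overline x$ never satisfies these strict inequalities. The support function of $\mathbb{B}_n$ is $\|\cdot\|$, so (1) gives $\varepsilon\|\cdot\|\le\sigma_i\le\rho\|\cdot\|$. Comparing (5) with (6), we get

$$
\kappa(\overline x)<\varepsilon\beta\ \Longrightarrow\ \overline x\notin X_h^\beta\ \Longrightarrow\ \kappa(\overline x)<\rho\beta .
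$$

This is (3), and (4) follows because $\mathcal S=\{\kappa>0\}$.

Now let $X_h^0\ne\emptyset$ and put $K:=\sup_{x\in X}\kappa(x)$. Then $\delta(\widetilde P)\ge0$, and $K\ge0$ by (3) with $\beta=0$. Again by (3), $X_h^\beta$ is nonempty if $0\le\beta<K/\rho$ and empty if $\beta>K/\varepsilon$. Hence $K/\rho\le\delta(\widetilde P)\le K/\varepsilon$. This gives (i) and (ii), since $K=\sup_{x\in\mathcal S}\kappa(x)$ if $\mathcal S\neq\emptyset$, and $K=0$ otherwise. $\square$

The cases where $X$ is a singleton or $K=+\infty$ are covered as written.

**Links to earlier proofs.** For the first inclusion, the proof in [7] chooses a constant strictly between $\rho\beta$ and $\kappa(\overline x)$ and shows that $\overline x$ is sharp for every perturbed problem. For the second, it constructs a test perturbation, obtains weights from the scalarization theorem for convex programs, and then removes the weights by bounding an average by a maximum. The equivalence (5) replaces both arguments. Since no intermediate constant is chosen, the boundary case $\kappa(\overline x)=\rho\beta$ is included.

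The nonconvex results in [4, 11] keep the division into two implications. Their sufficiency parts establish a stronger property of the perturbed problems, namely uniqueness of the minimizer in [4] and strict efficiency in [11], and their converses are proved separately. Theorem 3 does not need this stronger property, which can in fact fail in the boundary case. For instance, take $m=n=1$, $X=\mathbb{R}$, $f_1(x)=|x|$ and $\mathcal W_1=[-1,1]$. Then $\kappa(0)=1$ and $0\in X_h^1$, but $0$ is not the only minimizer of $|x|-x$.

The identity $\max_{w\in\mathbb{B}_n}\langle w,d\rangle=\|d\|$, which is the Cauchy–Schwarz inequality with its equality case, is the only outside fact used above. It also underlies the proofs in [4, 7]. The simplification relative to [4, 11] is therefore one of structure: a single reversible step does the work of two implications. Those papers also treat infinite-dimensional spaces, which we do not consider.

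## 4 Exact radius formulas

We first recover [7, Corollary 4], with its two inclusions replaced by an equality.

**Corollary 4 (Exact formulas: Euclidean balls)** *Let $\mathcal W_i=\mathbb{B}_n$ for all $i\in I$. Then $X_h^\beta=\{x\in X:\kappa(x)\ge\beta\}$ for every $\beta\ge0$. If $(\widetilde P)$ has a weakly efficient solution, then*

$$
\delta(\widetilde P)=\begin{cases}\sup_{x\in\mathcal S}\kappa(x), & \text{if }\mathcal S\ne\emptyset,\\ 0, & \text{if }\mathcal S=\emptyset,\end{cases}
$$

*and a point $\overline x\in\mathcal S$ attains this supremum if and only if $\overline x\in X_h^\beta$ for all $0<\beta<\delta(\widetilde P)$.*

**Proof.** Take $\varepsilon=\rho=1$ in Theorem 3. For the last assertion, note that $0<\kappa(\overline x)\le\delta(\widetilde P)$. Hence $\kappa(\overline x)\ge\beta$ for all $0<\beta<\delta(\widetilde P)$ exactly when $\kappa(\overline x)=\delta(\widetilde P)$. $\square$

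Because (5) is an equivalence, other uncertainty sets can be handled just as precisely. Replace the norm in (2) by the support functions:

$$
\kappa_{\mathcal W}(\overline x):=\inf_{x\in X\setminus\{\overline x\}}\ \max_{i\in I}\frac{f_i(x)-f_i(\overline x)}{\sigma_i(\overline x-x)}. \tag{7}
$$

The denominators are positive by (1).

**Corollary 5 (Exact formulas: compact uncertainty sets)** *Let the sets $\mathcal W_i$ be compact and satisfy (1). Then $X_h^\beta=\{x\in X:\kappa_{\mathcal W}(x)\ge\beta\}$ for every $\beta\ge0$. If $(\widetilde P)$ has a weakly efficient solution, then*

$$
\delta(\widetilde P)=\sup_{x\in X}\kappa_{\mathcal W}(x).
$$

**Proof.** Any $x$ satisfying the inequalities in (5) differs from $\overline x$. Dividing by $\sigma_i(\overline x-x)$ shows that $\overline x\notin X_h^\beta$ if and only if $\kappa_{\mathcal W}(\overline x)<\beta$. If $X_h^0\ne\emptyset$, then $\kappa_{\mathcal W}$ is nonnegative at some point, and the radius formula follows from Definition 1. $\square$

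We illustrate Corollary 5 on the portfolio problem of [7, Example 17], which is adapted from [2].

**Example 6** Let $n=150$ and $X=\operatorname{conv}\{e_1,\dots,e_n\}$, where the $e_k$ are the standard basis vectors. Let $f_1(x)=f_2(x)=-\langle r,x\rangle$, and put

$$
r_k=1.15+\frac{k}{3000},\qquad s_k=\frac1{60}\sqrt{\frac{151k}{75}},\qquad k=1,\dots,n.
$$

For a given $\theta>0$, the uncertainty sets are

$$
\mathcal W_1=\prod_{k=1}^n[-s_k,s_k],\qquad \mathcal W_2=\Big\{w\in\mathbb{R}^n:\sum_{k=1}^n w_k^2/s_k^2\le\theta^2\Big\}.
$$

Their support functions are $\sigma_1(d)=\sum_k s_k|d_k|$ and $\sigma_2(d)=\theta(\sum_k s_k^2d_k^2)^{1/2}$.

Since $X_h^0=\{e_n\}$, Corollary 5 gives $\delta(\widetilde P)=\kappa_{\mathcal W}(e_n)$. The quotients in (7) are constant along rays from $e_n$, so it suffices to consider $x\in\operatorname{conv}\{e_1,\dots,e_{n-1}\}$. For such $x$,

$$
f_i(x)-f_i(e_n)\ge\frac1{3000},\qquad \sigma_1(e_n-x)\le s_n+s_{n-1},\qquad \sigma_2(e_n-x)\le\theta\sqrt{s_n^2+s_{n-1}^2},
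$$

because $r_k$ and $s_k$ increase with $k$. All these inequalities are equalities at $x=e_{n-1}$. Therefore

$$
\delta(\widetilde P)=\frac{\sqrt3}{10\sqrt{151}\,\min\{\sqrt{150}+\sqrt{149},\ \theta\sqrt{299}\}}>\frac{1}{100\sqrt{151}\,\min\{\sqrt2,\theta\}}.
$$

The lower estimate stated in [7] is the last expression with $\max$ in place of $\min$.

## 5 Conclusions and further research

For independent linear perturbations over compact sets satisfying (1), the bounds of [7, Theorem 3] amount to the inequalities $\varepsilon\|\cdot\|\le\sigma_i\le\rho\|\cdot\|$ inserted into the system (5). Leaving the support functions in place gives the exact solution set and, when a weakly efficient solution exists, the exact radius.

The elimination step relies on the product form of the uncertainty set, so perturbations that couple the objectives are not covered. Also, Corollary 5 is a variational formula, and we make no claim that it can be evaluated efficiently in general. It would be useful to identify classes of programs, beyond Example 6, for which it can.
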